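# Optimality of the sign condition for small-time controllability of the heat equation by a static multiplicative control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear heat equation with a time-independent multiplicative control, in any space dimension. We show that such a control, however large, cannot reverse the sign of the state in a short time inside a region where the initial state is positive. This follows from a weighted $L^2$ maximum principle whose constant does not depend on the control. Suppose that the initial state is continuous almost everywhere and nonzero almost everywhere in the control region, and that the boundary of this region has measure zero. We then determine all the states that a static control can approximately reach in arbitrarily small time. They form the closure of the class of targets in Ouzahra's controllability theorem.

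**Keywords:** Parabolic equation, approximate controllability, bilinear control, minimal time, maximum principle.

## I. Introduction

We ask how far the sign condition can be relaxed in the small-time approximate controllability of

$$
\begin{cases}
y_t=\Delta y+v(x)\mathbf 1_O\,y & \text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0\in L^2(\Omega).
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain, $O\subset\Omega$ is open, and $\|\cdot\|$ is the $L^2$ norm. The real-valued control $v\in L^\infty(\Omega)$ is *static*, that is, independent of time. No bound on its size is imposed.

Multiplicative controllability between nonnegative states was developed by Khapalov [8, 9]. States with finitely many sign changes were treated in dimension one by Cannarsa, Floridia and Khapalov [3, 4], and states that change sign across hyperplanes by Khapalov [10]. These works move the nodal set by a succession of static controls. Duca, Pozzoli and Urbani [5] obtained small-time controllability on the torus between states of the same sign, using finitely many time-dependent controls.

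The closest result is due to Ouzahra [12, Theorem II.1], who also allows a Lipschitz term in (1). He proves that one static control approximately reaches, in arbitrarily short time, every target

$$y^d=e^ay_0,\qquad a\in L^\infty(\Omega),\quad a=0\ \text{outside }O.\tag{2}$$

These targets satisfy $y_0y^d\ge0$. When $y_0$ changes sign, the classical maximum principle does not show that this condition is necessary. It gives only
$$y(T)\ge-e^{T\|v\|_\infty}e^{T\Delta}y_0^-,\qquad\text{where } y^\pm=\max(\pm y,0).$$
At distance $\rho$ from $\{y_0<0\}$, this says nothing once $\|v\|_\infty\gg\rho^2/T^2$. The condition is in fact unnecessary if the control may be switched twice (Example 1).

We prove that it is necessary for a single static control, in every dimension, whenever $y_0$ is continuous almost everywhere. We know of no earlier obstruction of this kind in dimension $d\ge2$ that is uniform in the amplitude of the control. We treat only the linear equation. Since Ouzahra's theorem includes that equation, this suffices to limit its possible improvements.

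Section II states the results, Section III contains the tools, and Section IV gives the proofs.

## II. Main results

**Theorem II.1.** *There is an absolute constant $C$ with the following property. Let $D\subset\Omega$ be measurable, let $\rho>0$, and assume that $y_0\ge0$ a.e. in $\{x\in\Omega:\operatorname{dist}(x,D)<\rho\}$. Then, for every $T>0$ and every static $v\in L^\infty(\Omega)$, the solution of (1) satisfies*

$$\int_D y_0\,y(T)^-\,dx\le C\Big(\frac T{\rho^2}\Big)^{1/500}\|y_0\|\,\|y(T)\|.\tag{3}$$

Let $\mathcal R(y_0)$ be the set of $y^d\in L^2(\Omega)$ such that, for every $\epsilon>0$, some $T\in(0,\epsilon)$ and some static control give $\|y(T)-y^d\|<\epsilon$.

**Corollary 1.** *Let $y_0\in L^2(\Omega)$ be continuous at almost every point. Then every $y^d\in\mathcal R(y_0)$ satisfies $y_0y^d\ge0$ a.e. If moreover $y_0\neq0$ a.e. in $O$ and $\partial O$ has measure zero, then*

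$$\mathcal R(y_0)=\{y^d\in L^2(\Omega):\ y_0y^d\ge0\text{ a.e. in }O,\ \ y^d=y_0\text{ a.e. in }\Omega\setminus O\},$$

*and this set is the $L^2$ closure of the targets (2).*

The theorem also bounds the control time from below, with no regularity assumption on $y_0$.

**Corollary 2.** *Let $y_0,D,\rho$ be as in Theorem II.1. Let $y^d\in L^2(\Omega)$ satisfy*
$$\int_Dy_0\,(y^d)^-dx=\gamma\|y_0\|\|y^d\|>0.$$
*If a static control gives $\|y(T)-y^d\|\le\frac\gamma2\|y^d\|$, then $T\ge c\,\gamma^{500}\rho^2$, where $c>0$ is absolute.*

**Remark 1.** The constants do not depend on $d$, $\Omega$ or $O$. The exponent $1/500$ has not been optimized. Estimate (3) gives no information on the set where $y_0$ vanishes.

**Example 1.** Let $\Omega=O$ be the unit ball, $y_0=x_1$ and $y^d=-1$. Corollary 2 gives a positive minimal time for static controls. The target becomes approximately reachable if either restriction is dropped.

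- *Three static controls suffice in arbitrarily short time.* By Corollary 1 we can first approach $-y_0^-$. Free diffusion instantly makes this state strictly negative, and Corollary 1 then leads close to $y^d$. The last two stages are continuous in their initial state.
- *One static control suffices in long time*, by the ground state method of [9]. Take a smooth $\phi>0$ that is close to $1$ in $L^2$, equals the first Dirichlet eigenfunction near $\partial\Omega$, and has $\int x_1\phi<0$. For $v=-\Delta\phi/\phi$, the solution converges to a negative multiple of $\phi$. Adding a constant to $v$ adjusts the multiple.

*Outline and main ideas for the proofs.* By finite propagation speed, a bound on $y(T)$ controls the wave issued from $y_0^+$ and observed on $D$. We deduce that the potential can be lowered, until the top of the spectrum is bounded in terms of $T/\rho^2$ alone, with almost no change in the smoothed observations. This is done by repeatedly dividing the spectral bound by four, with summable errors.

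The difficulty is that the wave propagator does not preserve positivity, so large contributions might cancel. We split the evolution into subexponentially many pieces. A saddle point argument shows that the wave of each piece is positive whenever it is large. Now suppose that the evolution passed appreciably through a strongly unstable region. Since the control is static, it could also stay there, and this would produce a large wave. Such regions can therefore be removed.

**Remark 2.** Passing from waves to heat by finite propagation speed is classical; see [15]. The computation in Lemma III.1 is the one behind the sharp $L^p$ sector of symmetric Markov semigroups, due to Bakry [1] and Liskevich–Perelmuter [11]; see also [6]. Sağlam [14] studies related inequalities for nonnegative symmetric matrices, and he too inserts extra steps into a walk.

## III. Preliminaries

### i. Preliminary results on semigroups and waves

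The letters $C,c$ denote positive absolute constants. Fix $\eta=10^{-3}$ and $\alpha=1-\eta$. The bracket $\langle\cdot,\cdot\rangle$ is the real inner product, extended bilinearly.

**Semigroups.** For bounded $v$, the Dirichlet operator $A=\Delta+v$ is self-adjoint and bounded above, and $e^{tA}$ preserves positivity. Moreover $\langle\cosh(\sigma\sqrt A)f,g\rangle=0$ when $|\sigma|$ does not exceed the distance between the supports of $f$ and $g$.

**Matrices.** Let $\mathcal M$ be the set of real symmetric matrices, of any size, with positive off-diagonal entries. We write $\le$ for the entrywise order and $\preceq$ for the order of quadratic forms. A *nonnegative contraction* is a matrix with nonnegative entries and Euclidean operator norm at most $1$.

**Test functions.** Let $\mathcal G_s$ consist of the real entire functions $F$ such that $F(\kappa^2)$ has exponential type at most $s$ and
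$$\|F\|_{\mathcal G}=\sup_{\xi\in\mathbb R}e^{|\xi|^\alpha}|F(-\xi^2)|<\infty .$$
By the Paley–Wiener theorem, $F(\lambda)=\int_{-s}^sk(\sigma)\cosh(\sigma\sqrt\lambda)\,d\sigma$ with $k$ continuous. Apply the Phragmén–Lindelöf principle [2] to $F(\kappa^2)\exp(-s\kappa+\kappa^\alpha/\cos\frac{\pi\alpha}2)$ in $\Re\kappa\geq0$. This gives

$$|F(\kappa^2)|\le\|F\|_{\mathcal G}\,e^{s|\Re\kappa|-|\kappa|^\alpha}.\tag{4}$$

The same argument works with $2|\cdot|^\alpha$ in place of $|\cdot|^\alpha$. For given $f,g$, put
$$\mathcal N_s(A)=\sup\{|\langle F(A)f,g\rangle|:\ F\in\mathcal G_s,\ \|F\|_{\mathcal G}\le1\}.$$

**Cut-offs.** Fix an even Gevrey function $\chi_1\ge0$, supported in $[-\frac12,\frac12]$, with integral $1$ and $|\hat\chi_1(\xi)|\le C\exp(-|\xi|^{1-\eta/2})$; see [7, §1.3]. For $0<\delta\le1$, the function $\chi_\delta=\delta^{-1}\chi_1(\cdot/\delta)$ satisfies

$$|\hat\chi_\delta(\xi)|\le C\exp(C\delta^{-2/\eta}-3|\xi|^\alpha).\tag{5}$$

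A *cut-off* is the convolution of some $\chi_\delta$ with the indicator of a bounded interval. Let $\gamma_t(\sigma)=(4\pi t)^{-1/2}e^{-\sigma^2/4t}$. For a fixed cut-off $\vartheta$ and $0<t\le1$, subadditivity of $|\xi|^\alpha$ gives

$$|\widehat{\vartheta\gamma_t}(\xi)|\le C_\vartheta\exp(Ct^{-\alpha/(2-\alpha)}-2|\xi|^\alpha).\tag{6}$$

**From heat to waves.** Let $m$ be entire and bounded on $i\mathbb R$. Let $\Gamma_t$ be the upward imaginary axis, indented by the right half of the circle $|z|=t$. For $\sigma\geq0$ set
$$\mathcal L_\sigma[m]=\frac\sigma{4i\sqrt\pi}\int_{\Gamma_t}e^{\sigma^2/4z}m(z)z^{-3/2}\,dz .$$
This is independent of $t$, and it is real if $m$ is real on $\mathbb R$. Parametrizing the contour gives

$$\mathcal L_\sigma[m]=\frac\sigma{4\sqrt{\pi t}}\Big(\int_{-\pi/2}^{\pi/2}e^{\sigma^2e^{-i\theta}/4t}\,m(te^{i\theta})\,e^{-i\theta/2}d\theta+O\big(\sup_{i\mathbb R}|m|\big)\Big).\tag{7}$$

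Laplace inversion gives $\mathcal L_\sigma[e^{z\lambda}]=\sinh(\sigma\sqrt{\lambda^+})$ for real $\lambda$. Hence

$$\big|\mathcal L_\sigma[e^{z\lambda}]-\cosh(\sigma\sqrt\lambda)\big|\le1.\tag{8}$$

### ii. Technical lemmas

In the matrix statements, $f$ and $g$ are nonzero nonnegative vectors of norm at most $1$.

**Lemma III.1.** *Let $V(z)$ be a finite product of factors, each of which is a constant nonnegative contraction or has the form $e^{zB}$ with $B\in\mathcal M$. If $f'$ is a complex vector with $|f'|\le f$, then*

$$|\langle V(te^{i\theta})f',g\rangle|\le\langle V(t)f,g\rangle^{\cos\theta},\qquad t>0,\quad|\theta|<\pi/2.\tag{9}$$

*If $m(t)=\langle V(t)f,g\rangle$ is positive for $t>0$, then $\Phi(\zeta)=\log m(e^\zeta)$ satisfies $\Phi''\ge\Phi$ on $\mathbb R$. Equivalently, $t\log m(t)$ is convex in $t^2$.*

*Proof.* Put $b=\cos\theta$. The case $b=1$ is clear, so let $b<1$. Call a pair $(\psi,h)$ with $h\ge0$ admissible if $|\psi|\le h^br^{1-b}$ for some $r\ge0$ with $\|r\|\le1$.

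The pair $(f',f)$ is admissible. By Hölder's inequality, nonnegative contractions preserve admissibility, and admissibility implies $|\langle\psi,g\rangle|\le\langle h,g\rangle^b$. It remains to show that the flow $\dot\psi=e^{i\theta}B\psi$, $\dot h=Bh$ preserves it.

By a limiting argument we may take $h>0$. With $p=2/(1-b)$, admissibility then means $Q:=\sum_x|\psi_x|^ph_x^{2-p}\le1$. Put $w=\psi/h$ and $j(w)=|w|^{p-2}w$. Since $p-2=pb$ and $B$ is symmetric,
$$\dot Q=-\frac p2\sum_{x\ne x'}B_{xx'}h_xh_{x'}\,\Re\Big[e^{i\theta}(w_x-w_{x'})\overline{(j(w_x)-j(w_{x'}))}\Big].$$
The real differential of $j$ satisfies
$$\Re\big[e^{i\theta}\xi\,\overline{Dj(w)\xi}\big]\ge|w|^{p-2}|\xi|^2\Big(\frac{pb}2-\frac{p-2}2\Big)=0 .$$
Integrating along the segment from $w_{x'}$ to $w_x$ gives $\dot Q\le0$, which proves (9). Expanding (9) to second order at $\theta=0$ gives $\Phi''\ge\Phi$. ∎

**Lemma III.2.** *Let $Q\in\mathcal M$ and let $Z$ be a positive vector. There is a diagonal matrix $W\ge0$ with $Q-W\preceq0$ and*
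$$\sum_xW_{xx}Z_x=\max\{\langle Q\phi,\phi\rangle:\ 0\le\phi\le\sqrt Z\}.$$

*Proof.* The function $p\mapsto\langle Q\sqrt p,\sqrt p\rangle$ is concave and $1$-homogeneous on $\{p\ge0\}$. The constraint $p\le Z$ is strictly feasible, so it has a Lagrange multiplier $W\ge0$ [13, §28]. Thus the maximum equals
$$\sum_xW_{xx}Z_x+\sup_{\phi\ge0}\langle(Q-W)\phi,\phi\rangle .$$
The supremum is finite, hence zero by homogeneity. Replacing an arbitrary $\phi$ by $|\phi|$ does not decrease the form, so $Q-W\preceq0$. ∎

From now on, $S$ exceeds a sufficiently large absolute constant. Set

$$\delta=S^{-\eta/4},\qquad K=\exp(S^{1-3\eta}),\qquad H=S^{1+2\eta},\qquad\Lambda=S^{2+6\eta},$$
$$N=\lceil S^{1-35\eta}\rceil,\qquad\ell=\Lambda/N,\qquad q=40S^{45\eta},\qquad I=[S^{-1-4\eta},S^{-1+4\eta}].$$

**Lemma III.3.** *Let $0<s\le6$ and let $G$ be even and holomorphic near $\{|\kappa|\le H\}$. Assume that $|G(\kappa)|\le e^{s|\Re\kappa|-20S}$ for $H/2\le|\kappa|\le H$. Put*
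$$k(\sigma)=\frac1{2\pi}\int_{-H}^HG(i\xi)e^{-i\sigma\xi}d\xi .$$
*Then $|k(\sigma)|\le He^{-20S}$ for $|\sigma|\ge s$, and*
$$\Big|\int_{-s}^sk(\sigma)\cosh(\sigma\kappa)\,d\sigma-G(\kappa)\mathbf 1_{|\kappa|\le H}\Big|\le e^{-S}\qquad\text{for }|\Re\kappa|\le2S.$$

*Proof.* For the first claim, move the segment $[-iH,iH]$ to a semicircle.

For the second, choose $H'\in\{H/2,H\}$ with $||\kappa|-H'|\ge H/4$. Replacing $H$ by $H'$, both in $k$ and in the indicator, costs at most $CHe^{-8S}$. The integral then equals
$$\frac1{2\pi i}\int_{-iH'}^{iH'}G(\zeta)\,\frac{e^{s(\kappa-\zeta)}-e^{-s(\kappa-\zeta)}}{\kappa-\zeta}\,d\zeta .$$
By continuity we may assume $\Re\kappa\ne0$. Move the first term to the right semicircle and the second to the left one. The residue is $G(\kappa)\mathbf 1_{|\kappa|<H'}$, and the arcs contribute $O(e^{-8S})$. ∎

We now introduce bounded substitutes for the generator:
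$$P(\lambda)=\frac\Lambda{\Lambda-\lambda},\qquad\beta(\lambda)=\Lambda(P(\lambda)-1),\qquad J(\lambda)=\frac2{4-P(\lambda)}.$$
For real $\lambda\le S^2$ we have $0<P\le2$, $\lambda\le\beta\le2S^2$ and $\frac12\le J\le1$. Also $\frac12\le|J|\le1$ for complex $|\lambda|\le8H^2$.

The functions $w_\pm=w(1\pm w^2/\Lambda)^{-1/2}$ satisfy $w_-^2=\beta(w^2)$ and $w_+^2=\beta^{-1}(w^2)$. On $|w|\le2H$ they preserve the imaginary axis and have derivative $1+O(S^{-2\eta})$. So, on this disc,

$$|w|/2\le|w_\pm|,\qquad|\Re w_\pm|\le(1+CS^{-2\eta})|\Re w|.\tag{10}$$

Let $A\in\mathcal M$ with $A\preceq S^2$. Write $P=P(A)$, $J=J(A)=\frac12\sum_{k\geq0}(P/4)^k$ and

$$U(z)=Je^{z\beta(A)/N}=e^{-\ell z}\sum_{k\ge0}\frac{(\ell z)^k}{k!}P^kJ.\tag{11}$$

Then $P$ and $J$ have positive entries, $\beta(A)\in\mathcal M$, and $PJ\le4J$. Moreover $\|U\|\le1$ on $i\mathbb R$, and $\|U(t)\|\le e^{2S^2t/N}$ for $t>0$.

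The next lemma sorts the coordinates of $U(z)h$ into few groups, on each of which the dependence on $z$ is almost the same.

**Lemma III.4.** *Let $h\ge0$ be a unit vector. The index set has a partition into at most $\exp(Cq^{2/3}\log^3S)$ cells $X$ with the following properties. Put $h_X=\mathbf 1_XJh/\|\mathbf 1_XJh\|$ and $\pi_X(z)=\langle U(z)h,h_X\rangle$.*

*(a) For $|z|\in I$ and $|\arg z|\le1/(4q)$, we have $\mathbf 1_XU(z)h=\pi_X(z)(1+r(z))h_X$, where $r(z)$ is diagonal with entries of modulus at most $S^{-3}$.*

*(b) Within distance $1/(8q)$ of $\log I$, the function $\log\pi_X(e^\zeta)$ is holomorphic, and its second and third derivatives are $O(q^3)$.*

*Proof.* By (11), $(U(z)h)_x=e^{-\ell z}(Jh)_xu_x(z)$, where $u_x$ belongs to the convex class
$$\mathcal U=\Big\{\sum_kc_k\frac{(\ell z)^k}{k!}:\ c_0=1,\ 0\le c_{k+1}\le4c_k\Big\}.$$
Let $u\in\mathcal U$ and $\Psi(\zeta)=\log u(e^\zeta)$. For real $\zeta$ within distance $2$ of $\log I$, the function $\Psi$ is convex, $0\le\Psi,\Psi'\le4\ell e^\zeta\le q$, and

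$$|u(e^{\zeta+i\theta})|\le u(e^\zeta),\qquad|u(e^{\zeta+i\theta})-u(e^\zeta)|\le q|\theta|\,u(e^\zeta).\tag{12}$$

Call an interval with centre $\zeta_0\in b\mathbb Z$ and length $b$ *flat* if $\Psi'(\zeta_0+2b)-\Psi'(\zeta_0-2b)\le1/b$. Cover $\log I$ by consecutive intervals of length $q^{-2/3}$. At most $4q^{1/3}$ of them are not flat. Cover each of those by $O(q^{1/3})$ intervals of length $1/q$, which are always flat. This gives a cover by $O(q^{2/3}\log S)$ flat intervals.

On a flat interval consider
$$R(w)=u(e^{\zeta_0+bw})\exp\big(-\lfloor\Psi(\zeta_0)\rfloor-bw\lfloor\Psi'(\zeta_0)\rfloor\big).$$
Then $|R|\le e^5$ for $|w|\le2$, and $R\ge e^{-2}$ on $[-2,2]$. For every interval of the cover, record:

- the centre $\zeta_0$ and the length $b$;
- the two integer parts in the definition of $R$;
- the first $\lceil10\log S\rceil$ Taylor coefficients of $R$, rounded to multiples of $S^{-5}$.

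There are at most $\exp(Cq^{2/3}\log^3S)$ possible records. If $u$ and $\tilde u$ have the same record, then $|R-\tilde R|\le S^{-4}$ for $|w|\le1$. By (12), $|u-\tilde u|\le CS^{-4}|u|$ in the region described in (a).

Group the indices $x$ according to the record of $u_x$. Then
$$\pi_X(z)=\|\mathbf 1_XJh\|\,e^{-\ell z}\,\bar u(z),\qquad\bar u=\sum_x(h_X)_x^2u_x\in\mathcal U,$$
and (a) follows. By (12), $\log\pi_X(e^\zeta)$ is holomorphic and has bounded oscillation on each disc of radius $1/(4q)$ centred on $\log I$. Cauchy's estimates give (b). ∎

A *packet* issued from $f$ is a vector function $a(z)$, together with a scalar function $Y_a(z)$ and a unit vector $h_a\ge0$. We start from $(a,Y_a,h_a)=(f,\|f\|,f/\|f\|)$ and allow two operations.

- *Splitting* replaces a packet by the packets $(\mathbf 1_XUa,\ \pi_XY_a,\ h_X)$, where $X$ runs over the cells of Lemma III.4 for $h=h_a$. Their first components add up to $Ua$.
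- *Weighting* by a nonnegative contraction $R$ gives $(Ra,\ \|Rh_a\|Y_a,\ Rh_a/\|Rh_a\|)$.

We use at most $2N$ successive splittings. They produce at most $\exp(CNq^{2/3}\log^3S)\le K$ packets. By Lemma III.4(a),

$$(1-S^{-3})^{2N}Y_a(t)h_a\le a(t)\le(1+S^{-3})^{2N}Y_a(t)h_a,\qquad t\in I.\tag{13}$$

In particular, $Rh_a=0$ implies $Ra\equiv0$, and such packets are discarded.

**Lemma III.5.** *Let $a$ and $b$ be packets issued from $f$ and $g$, and let $1\le\sigma\le5$. Put*
$$m=\langle a,b\rangle,\qquad m_0=Y_aY_b\langle h_a,h_b\rangle,\qquad\Theta=\min_{t\in I}e^{\sigma^2/4t}m_0(t).$$
*Then $\mathcal L_\sigma[m]\ge\Theta/S-K^2$.*

*Proof.* We have $|m|\le1$ on $i\mathbb R$, and $m\le2m_0$ on $I$ by (13). Let $t=e^{\zeta_0}$ attain the minimum. By Lemma III.1,

$$|e^{\sigma^2/4z}m(z)|\le(2\Theta)^{\cos\theta},\qquad z=te^{i\theta}.\tag{14}$$

If $\Theta\le K$, the claim follows from (7). Assume that $\Theta>K$.

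*The minimum is interior.* Let $\Phi(\zeta)=\sigma^2e^{-\zeta}/4+\log m_0(e^\zeta)$. The function $m_0$ is a product of at most $4N$ factors $\pi_X$ and of constants in $(0,1]$. So $\Phi''\ge\Phi$ by Lemma III.1. The bound on $\|U(t)\|$ gives $\Phi(-\log S)\le CS$.

If $\zeta_0$ were an endpoint of $\log I$, the inward derivative there would be nonnegative. Then $\Phi''\ge\Phi$ would give
$$\Phi(-\log S)\ge\Phi(\zeta_0)\cosh(4\eta\log S)\ge\tfrac12S^{1+\eta},$$
a contradiction. Hence $\Phi'(\zeta_0)=0$ and $\Phi''(\zeta_0)>0$.

*Comparison of $m$ with $m_0$.* Let $|\theta|\le\theta_0:=S^{-0.4}$. Replace $\mathbf 1_XU(z)h$ by $\pi_X(z)h_X$, one splitting at a time, first along $a$ and then along $b$. Each replacement produces an error equal to the scalar factors extracted so far, multiplied by
$$\langle V(z)\,r(z)h_X,\,g'\rangle .$$
Here $V$ is the product of the remaining matrices, and $g'$ is $g$ or $h_a$. Apply Lemma III.1 to each factor, and then Lemma III.4(a) at the real point $t$. This bounds the error by $S^{-3}(2m_0(t))^{\cos\theta}$. There are at most $4N$ errors, so

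$$|e^{\sigma^2/4z}(m-m_0)(z)|\le\Theta/S,\qquad|\theta|\le\theta_0.\tag{15}$$

*The saddle point.* By Lemma III.4(b), $|\Phi''|+|\Phi'''|\le CNq^3\le CS^{1.1}$ within distance $\theta_0$ of $\zeta_0$. Therefore
$$e^{\Phi(\zeta_0+i\theta)-i\theta/2}=\Theta\,e^{-\Phi''(\zeta_0)\theta^2/2}\big(1+O(S^{-0.1})\big),\qquad|\theta|\le\theta_0 .$$
The integral of this expression over $|\theta|\le\theta_0$ has real part at least $c\,\Theta S^{-0.55}$. By (14), the arcs $|\theta|>\theta_0$ contribute at most $C\Theta\exp(-cS^{0.2-3\eta})$. Together with (15) and (7), this gives $\mathcal L_\sigma[m]\ge\Theta/S$. ∎

**Lemma III.6.** *Let $\chi\ge0$ be supported in $[1,s]$, $s\le5$, with $\int\chi\le1$ and $|\hat\chi(\xi)|\le Ke^{-2|\xi|^\alpha}$. Let $n$ be an integer in $[N,(1+2\delta)N]$, and put*
$$G(\lambda)=J(\lambda)^{n+2}\int\chi(\sigma)\cosh\big(\sigma\sqrt{n\beta(\lambda)/N}\big)\,d\sigma .$$
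*There is $F\in\mathcal G_{s+8\delta}$ with $\|F\|_{\mathcal G}\le K^2$ and $|F-G|\le2$ on $(-\infty,S^2]$. For every $A\in\mathcal M$ with $A\preceq S^2$, it satisfies*

$$\langle F(A)f,g\rangle\ \ge\ \int\chi(\sigma)\,\mathcal L_\sigma[\langle J^2U^nf,g\rangle]\,d\sigma-3\ \ge\ -K^4.\tag{16}$$

*Proof.* Put $s'=s+6\delta$. By (10) and the variant of (4),
$$|G(\kappa^2)|\le Ke^{s'|\Re\kappa|-|\kappa|^\alpha}\qquad\text{for }|\kappa|\le H.$$
Since $H^\alpha/S\to\infty$, Lemma III.3 applies to $G(\kappa^2)$ and provides $k$. Let $\vartheta=\chi_\delta*\mathbf 1_{[-s'-\delta,s'+\delta]}$ and
$$F(\lambda)=\int\vartheta(\sigma)k(\sigma)\cosh(\sigma\sqrt\lambda)\,d\sigma .$$

The function $2\pi F(-\xi^2)$ is the convolution of $\hat\vartheta$ with $G(-\xi^2)\mathbf 1_{|\xi|\le H}$. Since $\delta^{-2/\eta}=\sqrt S$, estimate (5) gives $\|F\|_{\mathcal G}\le K^2$. Lemma III.3, together with $|G|\le1$ on $(-\infty,0]$, gives $|F-G|\le2$.

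The first inequality in (16) now follows from (8). For the second, split $f$ a total of $n$ times, weight $g$ by $J^2$, and sum the bounds of Lemma III.5. ∎

## IV. The proof of the main results

### i. Proof of Theorem II.1

Put $\varepsilon(S)=\exp(-S^{1-3\eta/2})$.

#### i.1. The case of matrices: one reduction of the spectral bound

**Proposition IV.1.** *Let $3\le s\le4$, and let $A\in\mathcal M$ with $A\preceq S^2$. There is a diagonal $W\ge0$ such that $\tilde A=A-W\preceq S^2/4$ and*
$$|\langle(F(A)-F(\tilde A))f',g\rangle|\le\varepsilon(S)\,\|F\|_{\mathcal G}\,\big(1+\mathcal N_{s+11\delta}(A)\big)$$
*for all $F\in\mathcal G_s$ and all $0\le f'\le f$.*

*Proof.* Write $\mathcal N=1+\mathcal N_{s+11\delta}(A)$, $s_1=s+\delta$ and $M=\delta S^2/16$.

Let $\mathcal P$ be the set of pairs $(a,b)$ such that, for some $0\le n<N$, the packet $a$ comes from $f$ by $n$ splittings and $b$ comes from $g$ by $N-1-n$ splittings. Then $|\mathcal P|\le K^3$. Define
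$$\omega_{ab}=\min_{t\in I}e^{s_1^2/4t+Mt}\,Y_a(t)Y_b(t),\qquad Z_x=\sum_{(a,b)\in\mathcal P}\omega_{ab}\,(Jh_a)_x(Jh_b)_x>0 .$$
Taking $t=1/S$ shows that $\omega_{ab}\le e^{CS}$. The number $Z_x$ measures how much of the evolution from $f$ to $g$ passes through $x$. In Steps 1 and 2 we prove the implication

$$0\le\phi\le\sqrt Z,\quad\langle A\phi,\phi\rangle\ge\tfrac14S^2\|\phi\|^2\quad\Longrightarrow\quad\|\phi\|^2\le K^{17}\mathcal N.\tag{17}$$

**Step 1. Selection of one pair.** Let $\phi$ be as in (17). We may assume $\|\phi\|\ge10$. Let $\Pi$ be the spectral projection of $A$ onto $[S^2/8,S^2]$. The hypothesis gives $\|\Pi\phi\|^2\ge\|\phi\|^2/8$.

Partition the indices $x$ according to a pair $(a,b)$ giving the largest term of $Z_x$, and according to the integer
$$l=\big\lfloor\log\big((Jh_a)_x/(Jh_b)_x\big)\big\rfloor .$$
The indices with $|l|>S^2$ contribute at most $K^6e^{CS-S^2}\le1$ to $\|\phi\|^2$. So the restriction $\phi_1$ of $\phi$ to one of the remaining classes satisfies $\|\Pi\phi_1\|\ge K^{-4}\|\phi\|$.

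Fix this class and its pair $(a,b)$. Put $\hat\phi=\phi_1/\|\phi_1\|$, so that $\|\Pi\hat\phi\|\ge K^{-4}$. On the class, $\phi_1^2\le K^3\omega_{ab}(Jh_a)(Jh_b)$, and the ratio of $Jh_a$ to $Jh_b$ is constant up to a factor $e$. Hence there are $c_1,c_2>0$ with

$$c_1\hat\phi\le Jh_a,\qquad c_2\hat\phi\le Jh_b,\qquad c_1c_2\,\omega_{ab}\ge K^{-12}\|\phi\|^2.\tag{18}$$

Choose diagonal matrices $R_1,R_2$ with entries in $[0,1]$ such that $R_1Jh_a=c_1\hat\phi$ and $R_2Jh_b=c_2\hat\phi$.

**Step 2. Insertion of extra time in the unstable region.** Let $L=\lceil\delta N\rceil$ and $t_0=\delta/S\in I$. Split $\hat\phi$ a total of $L$ times. To each resulting packet $p$ attach the function $\mu(t)=Y_p(t)\langle h_p,\hat\phi\rangle$. By (13) and the spectral theorem,
$$\sum_p\mu(t_0)\ge\tfrac12\langle U(t_0)^L\hat\phi,\hat\phi\rangle\ge2^{-L-1}K^{-8}e^{2Mt_0}.$$
Since $Mt_0=S^{1-\eta/2}/16\ge10\log K$, one of these packets has $\mu(t_0)\ge e^{Mt_0}$. For all $t>0$ we also have $\mu(t)\le\|U(t)\|^L\le e^{64Mt}$.

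By Lemma III.1, $t\log\mu(t)$ is convex in $t^2$. It is at most $64Mt^2$ everywhere, and at least $Mt_0^2$ at $t_0$. Its slope at $t_0^2$ therefore lies in $[M,64M]$. The tangent line gives

$$\mu(t)\ge\exp(Mt-63Mt_0^2/t)\ge\exp(Mt-4\delta^3/t),\qquad t>0.\tag{19}$$

Let $n$ be the number of splittings in $a$. We decompose $m=\langle J^2U^{N-1+L}f,g\rangle$ as follows.

- Split $f$ a total of $n$ times. Weight every packet by $R_1J$ and by $(1-R_1)J$. Then split $L$ more times.
- Split $g$ a total of $N-1-n$ times. Weight every packet by $R_2J$ and by $(1-R_2)J$.

This writes $m$ as a sum over at most $4K^2$ pairs of packets. One pair has $m_0=c_1c_2Y_aY_b\,\mu$. For $\sigma\in[s+2\delta,s+3\delta]$ we have $\sigma^2/4\ge s_1^2/4+4\delta^3$. By (19), this pair therefore has $\Theta\ge c_1c_2\omega_{ab}$. Lemma III.5 and (18) give
$$\mathcal L_\sigma[m]\ge S^{-1}K^{-12}\|\phi\|^2-4K^4 .$$

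Apply Lemma III.6 with $\chi=\chi_\delta(\cdot-s-\frac52\delta)$ and the integer $N-1+L$. The resulting $F$ lies in $\mathcal G_{s+11\delta}$, so $\langle F(A)f,g\rangle\le K^2\mathcal N$. The first inequality in (16) now proves (17).

By (17) and Lemma III.2 with $Q=A-S^2/4$, there is a diagonal $W\ge0$ such that

$$\tilde A=A-W\preceq S^2/4,\qquad\sum_xW_{xx}Z_x\le K^{18}\mathcal N.\tag{20}$$

**Step 3. The effect of $W$.** Let $\tilde P,\tilde J,\tilde U$ be the matrices associated with $\tilde A$, for the same $S$. The resolvent identity gives
$$0\le P-\tilde P\le PWP,\qquad J-\tilde J=\tfrac12J(P-\tilde P)\tilde J .$$
Put $D_k=P^kJ-\tilde P^k\tilde J$. Telescoping, and using $P^i\le2P^iJ\le2\cdot4^iJ$, we obtain

$$0\le D_k\le C8^kJWJ,\qquad\|D_k\|\le2^k.\tag{21}$$

For $(a,b)\in\mathcal P$, let $a'$ be the product of matrices that defines $a$, applied to $f'$ instead of $f$. Let $\tilde b$ be obtained from $b$ by replacing $U$ with $\tilde U$ and keeping the same cells. For $t>0$ we have $0\le a'(t)\le a(t)$ and $0\le\tilde b(t)\le b(t)$. Telescoping again,
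$$\langle(U^N-\tilde U^N)f',g\rangle=\sum_{(a,b)\in\mathcal P}m_{ab},\qquad m_{ab}=\langle(U-\tilde U)a',\tilde b\rangle .$$

We have $|m_{ab}|\le2$ on $i\mathbb R$. Expand $U-\tilde U$ by (11), and apply Lemma III.1 to each term with the contraction $8^{-k}D_k$. By (21) and (13), for $t\in I$,
$$|m_{ab}(te^{i\theta})|\le e^{8\ell t}\big(CY_a(t)Y_b(t)\langle WJh_a,Jh_b\rangle\big)^{\cos\theta},\qquad e^{8\ell t}\le K .$$
Use (7) at the radius that defines $\omega_{ab}$. For $0\le\sigma\le s_1$ this gives
$$|\mathcal L_\sigma[e^{Mz}m_{ab}]|\le K^2\big(1+\omega_{ab}\langle WJh_a,Jh_b\rangle\big).$$

Define a signed measure $\nu$ on $(-\infty,S^2]$ by $\int F\,d\nu=\langle(F(A)-F(\tilde A))f',g\rangle$. Its total variation is at most $2$. Summing over $\mathcal P$ and using (20) and (8), we find

$$\Big|\int J(\lambda)^N\cosh\big(\sigma\sqrt{\beta(\lambda)+M}\big)\,d\nu(\lambda)\Big|\le K^{21}\mathcal N,\qquad|\sigma|\le s_1.\tag{22}$$

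**Step 4. The gain from the shift $M$.** Let $F\in\mathcal G_s$ with $\|F\|_{\mathcal G}\le1$. For $|\kappa|\le H$ put
$$G(\kappa)=(FJ^{-N})\big(\beta^{-1}(\kappa^2-M)\big).$$
Write $w^2=\kappa^2-M$, so that $|\Re w|\le|\Re\kappa|$. There are two cases.

- If $|w|^2\ge M/4$, then $9|w|^2\ge M+|\kappa|^2$.
- Otherwise $|\Re\kappa|-|\Re w|\ge c\sqrt M$ and $|\kappa|^2\le2M$.

In both cases (4) and (10) give
$$|G(\kappa)|\le2^N\exp\big(s_1|\Re\kappa|-c(M+|\kappa|^2)^{\alpha/2}\big).$$

So Lemma III.3 applies, and its function $k$ satisfies $|k|\le2^NHe^{-cM^{\alpha/2}}$. For real $\lambda\le S^2$ take $\kappa=\sqrt{\beta(\lambda)+M}$, so that $|\Re\kappa|\le2S$. If $|\kappa|>H$, then $\lambda<-H^2$ and $|F(\lambda)|\le e^{-S}$. Hence, for all $\lambda\le S^2$,
$$F(\lambda)=J(\lambda)^N\int_{-s_1}^{s_1}k(\sigma)\cosh\big(\sigma\sqrt{\beta(\lambda)+M}\big)\,d\sigma+O(e^{-S}).$$
By (22),
$$\Big|\int F\,d\nu\Big|\le K^{22}e^{-cM^{\alpha/2}}\mathcal N+Ce^{-S}.$$
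Since $M^{\alpha/2}\ge cS^{1-9\eta/8}$, the right side is at most $\varepsilon(S)\mathcal N$. ∎

#### i.2. The case of matrices with arbitrary spectral bound

**Proposition IV.2.** *For every $A\in\mathcal M$ there is $\tilde A\in\mathcal M$ with $\tilde A\preceq S^2$ such that*
$$|\langle(F(A)-F(\tilde A))f',g\rangle|\le\varepsilon(S)\,\|F\|_{\mathcal G}\,(1+\mathcal N_4(A))$$
*for all $F\in\mathcal G_3$ and all $0\le f'\le f$.*

*Proof.* Put $S_k=2^kS$, $s_0=3$ and $s_k=s_{k-1}+11S_k^{-\eta/4}$. Since $S$ is large, $s_k\le4$ for all $k$.

Choose $n$ with $A\preceq S_n^2$ and set $A_n=A$. For $k=n,\dots,1$, apply Proposition IV.1 to $A_k$ with parameters $S_k$ and $s_{k-1}$. It produces $A_{k-1}\preceq S_{k-1}^2$ with
$$1+\mathcal N_{s_{k-1}}(A_{k-1})\le(1+\varepsilon(S_k))\,(1+\mathcal N_{s_k}(A_k)).$$
We have $\prod_{k\ge1}(1+\varepsilon(S_k))\le2$ and $\sum_{k\ge1}\varepsilon(S_k)\le\varepsilon(S)/2$. Summing the errors shows that $\tilde A=A_0$ has the required property. ∎

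#### i.3. The case of the heat equation

We absorb $\mathbf 1_O$ into $v$ and rescale so that $\rho=4$. Multiplying $y_0$ by a positive constant, or adding a constant to $v$, multiplies both sides of (3) by the same factor. So we may assume $\|y_0\|=\|y(T)\|=1$. By the Cauchy–Schwarz inequality, we may also assume that $T$ is smaller than an absolute constant.

Define $S$ by $T=S^{-1+5\eta/2}$, and put
$$\tau=\frac1{4S},\qquad M_0=\frac9{16T^2},\qquad A_0=\Delta+v,\qquad A=A_0+M_0,$$
$$f=y_0^+,\qquad g=y_0\mathbf 1_{D\cap\{y(T)<0\}}.$$
Then $0\le g\le f$, and the left side of (3) is $-\langle y(T),g\rangle$. We may assume $g\neq0$. Note that $\|(1+e^{TA_0})y_0\|\le2$.

**Step 1. Two inequalities.** By finite propagation speed,

$$\langle F(A)f,g\rangle=\langle F(A)y_0,g\rangle,\qquad F\in\mathcal G_4.\tag{23}$$

Since $4\sqrt{(\lambda+M_0)^+}\le7/T+T\lambda^+$, estimate (4) gives $\mathcal N_4(A)\le2e^{7/T}$.

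Fix a cut-off $\vartheta_1$ supported in $[1,2]$ and equal to $1$ on $[\frac54,\frac74]$. By (6), Lemma III.6 applies with $\chi=\vartheta_1\gamma_T$ and $n=N$. Call the resulting function $F_1$.

Fix a cut-off $\vartheta_2$ supported in $[-3,3]$ and equal to $1$ on $[-2,2]$. Put
$$F_2(\lambda)=\int\vartheta_2(\sigma)\gamma_\tau(\sigma)\cosh(\sigma\sqrt\lambda)\,d\sigma .$$
Without $\vartheta_2$, this integral equals $e^{\tau\lambda}$. Thus $|F_2(\lambda)|\le e^{\tau\lambda^+}$ for all real $\lambda$, and $|F_2(\lambda)-e^{\tau\lambda}|\le1$ for $\lambda\le S^2$. Also $F_2$ increases on $[0,\infty)$.

Both functions lie in $\mathcal G_3$. By Lemma III.6 and (6), their norms are at most $\exp(S^{1-1.9\eta})$. Hence $\varepsilon(S)\|F_i\|_{\mathcal G}(1+3e^{7/T})\le1$. We claim that

$$\langle F_1(A)f,g\rangle\ge-K^4-1,\qquad\langle F_2(A)(f-g),g\rangle\ge-2.\tag{24}$$

First suppose that $A$ is a matrix in $\mathcal M$ with $\mathcal N_4(A)\le3e^{7/T}$. Proposition IV.2 replaces $A$ by $\tilde A\preceq S^2$, at a cost of at most $1$ in each inequality. The first inequality then follows from (16), and the second from $e^{\tau\tilde A}\ge0$.

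For the operator $A$, we make three successive approximations.

1. Replace $A$ by the bounded operator $j^2(j-A)^{-1}-j$, with $j$ large.
2. Compress this operator by the conditional expectation onto a fine finite partition of $\Omega$. Apply the same expectation to $f$ and $g$, which preserves $0\le g\le f$. In the basis of normalized indicators we obtain a symmetric matrix with nonnegative off-diagonal entries.
3. Increase these entries slightly to obtain an element of $\mathcal M$.

All these operators have spectrum in one half-line $(-\infty,\lambda^*]$. The spectral theorem and strong convergence show that $\langle F(A)f,g\rangle$ is recovered in the limit for every $F\in C_0((-\infty,\lambda^*])$. By (4) and Montel's theorem, the unit ball of $\mathcal G_4$ is relatively compact in this space, so $\mathcal N_4$ converges too. The matrix estimates do not involve $\lambda^*$, and (24) follows.

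**Step 2. The spectral tail of $g$.** Put $E(\lambda)=\exp(\tau\min(\lambda,S^2-M_0))$. The properties of $F_2$, and $\tau\le T$, give
$$e^{\tau M_0}E(\lambda)-1\le F_2(\lambda+M_0),\qquad|F_2(\lambda+M_0)|\le e^{\tau M_0}(1+e^{T\lambda}).$$
By (24) and (23),
$$\langle F_2(A)g,g\rangle\le\langle F_2(A)y_0,g\rangle+2\le2e^{\tau M_0}+2 .$$
Therefore

$$\langle E(A_0)g,g\rangle\le5.\tag{25}$$

**Step 3. Comparison of $F_1$ with the semigroup.** Let $\Gamma=\frac12J(M_0)^{N+2}e^{T\beta(M_0)}$, so that $\Gamma\ge e^{1/(2T)}$. Put $r(\lambda)=F_1(\lambda+M_0)/\Gamma-e^{T\lambda}$. We show that

$$|r(\lambda)|\le CS^{-2\eta}(1+e^{T\lambda})(1+E(\lambda))^{1/2},\qquad\lambda\in\mathbb R.\tag{26}$$

On $[0,S^2]$, the logarithmic derivative of $J^{N+2}e^{T\beta}$ differs from $T$ by at most $CTS^{-6\eta}+CN/\Lambda\le S^{-1-3\eta}$. Complete the square in the integral defining $G$ in Lemma III.6. For $0\le\lambda+M_0\le S^2$ this gives
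$$\frac{F_1(\lambda+M_0)}\Gamma=p(\lambda)\,e^{T\lambda+\theta(\lambda)}+O(e^{-1/(2T)}),\qquad|\theta(\lambda)|\le|\lambda|S^{-1-3\eta},$$
where
$$p(\lambda)=\int\vartheta_1(\sigma)\,\gamma_T\big(\sigma-2T\sqrt{\beta(\lambda+M_0)}\big)\,d\sigma\in[0,1].$$

We check (26) in four ranges.

- If $|\lambda|\le S^{1+\eta}$, then $2T\sqrt{\beta(\lambda+M_0)}=\frac32+o(1)$. So $p=1-O(e^{-c/T})$, and $|\theta|\le S^{-2\eta}$.
- If $\lambda<-S^{1+\eta}$, both terms of $r$ are $O(\exp(-S^\eta))$. For $\lambda<-M_0$ we use $|F_1|\le3$ on the negative axis.
- If $S^{1+\eta}<\lambda\le S^2-M_0$, then $|r|\le3e^{T\lambda}\exp(\lambda S^{-1-3\eta})\le S^{-2\eta}e^{T\lambda}E^{1/2}$.
- If $\lambda>S^2-M_0$, then (4) gives $|F_1(\lambda+M_0)|\le K^2e^{3\sqrt{\lambda+M_0}}\le e^{T\lambda}$, while $E\ge e^{S/8}$.

This proves (26).

By (26), (25) and the Cauchy–Schwarz inequality, $|\langle r(A_0)y_0,g\rangle|\le CS^{-2\eta}$. Using (23) and (24), we conclude that
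$$\langle y(T),g\rangle=\frac{\langle F_1(A)f,g\rangle}\Gamma-\langle r(A_0)y_0,g\rangle\ge-2K^4e^{-1/(2T)}-CS^{-2\eta}\ge-CT^{2\eta}.$$
The last step uses $T\log K=S^{-\eta/2}$ and $1/S\le T$. Since $2\eta=1/500$, this is (3). ∎

### ii. Proof of Corollary 1

Let $y^d\in\mathcal R(y_0)$. Choose solutions $y_n$ with static controls and times $T_n\to0$ such that $y_n(T_n)\to y^d$.

Almost every point of $\{y_0>0\}$ is the centre of a ball on which $y_0>0$. Apply (3) with $D$ the concentric ball of half the radius, and let $n\to\infty$. This gives $y^d\ge0$ a.e. in $D$. Countably many such balls cover almost all of $\{y_0>0\}$. The same argument applies to $-y_0$, so $y_0y^d\ge0$ a.e.

Since the control is static, $\|y_n(t)\|^2$ is convex in $t$. Hence, for $\varphi\in C_c^\infty(\Omega\setminus\overline O)$,
$$|\langle y_n(T_n)-y_0,\varphi\rangle|\le T_n\|\Delta\varphi\|\max(\|y_0\|,\|y_n(T_n)\|)\to0 .$$
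So $y^d=y_0$ a.e. outside $\overline O$. When $\partial O$ has measure zero, this proves one inclusion.

Conversely, $\mathcal R(y_0)$ is closed, and it contains the targets (2) by [12]. In the linear case this is the convergence $e^{T\Delta+a}y_0\to e^ay_0$ as $T\to0$, which follows from the Dyson series. Let $y^d$ satisfy the two conditions of the corollary, and put
$$a_n=\mathbf 1_O\log\min\big(n,\max(1/n,\,y^d/y_0)\big).$$
Then $e^{a_n}y_0\to y^d$ a.e., and $|e^{a_n}y_0|\le|y_0|+|y^d|$. By dominated convergence, $y^d$ lies in the closure of the targets (2). ∎

### iii. Proof of Corollary 2

The Cauchy–Schwarz inequality gives $\gamma\le1$, so $\|y(T)\|\le\frac32\|y^d\|$. Since $y\mapsto y^-$ is $1$-Lipschitz,
$$\int_Dy_0\,y(T)^-dx\ge\frac\gamma2\|y_0\|\|y^d\| .$$
Thus (3) gives $\gamma\le3C(T/\rho^2)^{1/500}$, which is the stated bound. ∎
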